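\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathcal,mathscr]{euscript}
\usepackage{times}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\triangleq}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\Abs}{Abs}
\DeclareMathOperator{\Clv}{Cl_\wedge}

\title{A Direct Proof of the Correctness Kernel Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Different abstract domains may induce the same best correct approximations of a
family of semantic functions. Giacobazzi and Ranzato proved that, if each function
becomes continuous when precomposed with the closure operator of a given domain,
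then there is a most abstract domain inducing the same approximations as the given
one. This domain, the correctness kernel, is generated under meets by the values of
the approximations and the maximal elements of their fibers. Their proof goes through
the characterization of complete abstract interpretations. We give a short direct
proof of the whole theorem, which applies Zorn's lemma once, inside a fiber, and
otherwise uses only the elementary properties of closure operators. The same argument
works under the weaker assumption that the best correct approximations are continuous
on the abstract domain. We also show that the theorem implies the axiom of choice, so
that no proof can avoid some form of it.
\end{abstract}

\section{Introduction}

An abstract interpretation \cite{CC77,CC79} replaces a semantic function $f$ on a
concrete domain $C$ with a function on an abstract domain $A$. The most precise sound
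replacement is the best correct approximation $f^A$. Some elements of $A$ may
contribute nothing to it, and one would like to discard as many of them as possible.
Giacobazzi and Ranzato \cite{gr10,gr14} call the optimal outcome a \emph{correctness
kernel}, and use it to simplify abstract state spaces in model checking. Their main
theorem \cite[Theorem~3.3]{gr14} shows that the kernel exists, and gives a formula for
it, provided that $f\circ\mu_A$ is continuous for each function $f$ under
consideration. Here $\mu_A$ is the closure operator of $A$.

A small example shows what the formula says. Take the parity domain
$A=\{\varnothing,\mathit{Even},\mathit{Odd},\mathbb{Z}\}$ inside $\wp(\mathbb{Z})$ and
the doubling function $f(X)=\{2x\mid x\in X\}$. Then
\[
f^A=\{\varnothing\mapsto\varnothing,\ \mathit{Even}\mapsto\mathit{Even},\
\mathit{Odd}\mapsto\mathit{Even},\ \mathbb{Z}\mapsto\mathit{Even}\}.
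\]
The elements $\varnothing$ and $\mathit{Even}$ are needed as outputs. The element
$\mathit{Odd}$ is not an output, and as an input it can be rounded up to $\mathbb{Z}$,
which lies in the same \emph{fiber} of $f^A$, that is, has the same image. The kernel
is therefore $\{\varnothing,\mathit{Even},\mathbb{Z}\}$.

We show that this reasoning proves the general theorem. A domain that induces the same
approximation as $A$ must round each input up without changing its image. It therefore
contains the maximal elements of the fibers, which have no room to move. Conversely,
these elements suffice for the inputs: by continuity, every input lies below a maximal
element with the same image, and rounding cannot overshoot an element that has been
kept.

The proof in \cite{gr14}, the only one known to us, reduces the problem to the
characterization of completeness due to Giacobazzi, Ranzato and Scozzari \cite{grs00},
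and then translates the answer back. Our proof, in Section~\ref{sec:proof}, needs
neither that characterization nor the translations. Section~\ref{sec:roles} contains
two complements, on continuity and on choice, that the proof does not depend on.
Section~\ref{sec:related} compares the two proofs and identifies the ideas they share.

\section{Correctness Kernels}

\subsection{Abstract Interpretation Background}

\paragraph{Abstract Domains.}
Throughout, $C$ is a complete lattice, and composition is often written as
juxtaposition. For $X\subseteq C$, let $\max(X)$ be the set of maximal elements of $X$
and let $\Clv(X)\ud\{\bigwedge Y\mid Y\subseteq X\}$. An \emph{abstract domain} is a
subset $A\subseteq C$ with $A=\Clv(A)$, and $\Abs(C)$ is the set of abstract domains.
This is the usual equivalent form of the definition by Galois insertions
$(\alpha,C,A,\gamma)$: one identifies $A$ with $\gamma(A)$, which respects order and
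meets \cite{CC79}. Smaller domains are more abstract, and the lub $\sqcup$ of a family
of domains is their intersection.

For $A\in\Abs(C)$ and $c\in C$, let $\mu_A(c)$ be the least element of $A$ above $c$.
The map $\mu_A$ is monotone and idempotent, satisfies $c\le\mu_A(c)$, and has $A$ as
its set of fixed points. Since $c$ and $\mu_A(c)$ lie below the same elements of $A$,
we have, for $Y\subseteq C$ and $B\in\Abs(C)$,
\begin{gather}
\textstyle \mu_A\big(\bigvee Y\big)=\mu_A\big(\bigvee\mu_A(Y)\big),\label{eq:join}\\
B\subseteq A\ \Rightarrow\ \mu_B\mu_A=\mu_B=\mu_A\mu_B.\label{eq:absorb}
\end{gather}

\paragraph{Abstract Functions.}
The \emph{best correct approximation} of $f:C\to C$ on $A$ is the function
$f^A:A\to A$ given by $f^A(a)\ud\mu_A(f(a))$. A function between complete lattices is
\emph{continuous} if it preserves lubs of nonempty chains. Two-element chains show
that a continuous function is monotone.

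We use Zorn's lemma in its standard form: a nonempty poset in which every nonempty
chain has an upper bound has a maximal element.

\subsection{The Problem}

Approximations on different domains are compared as functions on $C$. As in
\cite{gr14}, we write $f^B=f^A$ to mean
\[
\mu_B f\mu_B=\mu_A f\mu_A,
\]
and $F^B=F^A$ when this holds for every $f$ in a set $F$ of functions $C\to C$. The
domains $A$ and $B$ need not be comparable.

\begin{definition}[\cite{gr14}]
Let $\mathscr{K}_F(A)\ud\sqcup\{B\in\Abs(C)\mid F^B=F^A\}$. The \emph{correctness
kernel} of $A$ for $F$ \emph{exists} if $F^{\mathscr{K}_F(A)}=F^A$, and it is then
$\mathscr{K}_F(A)$. \qed
\end{definition}

The task is thus to find a smallest set among the domains $B$ with $F^B=F^A$.

\section{Characterization of Correctness Kernels}\label{sec:proof}

Given $A\in\Abs(C)$ and $f:C\to C$, we collect the values of $f^A$ and the maximal
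elements of its fibers in the following subset of $A$:
\[
G_f\ud\img(f^A)\ \cup\bigcup_{y\in\img(f^A)}\max(\{x\in A\mid f^A(x)=y\}).
\]

\begin{lemma}\label{lem:key}
Let $f:C\to C$ and $A,B\in\Abs(C)$.
\begin{itemize}
\item[\rm(i)] If $f^B=f^A$, then $G_f\subseteq B$.
\item[\rm(ii)] If $f\mu_A$ is continuous and $G_f\subseteq B\subseteq A$, then
$f^B=f^A$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mu=\mu_A$, $\rho=\mu_B$ and $g=\mu f\mu$. Note that $g\mu=g$, that $g$ agrees
with $f^A$ on $A$, and that $g(C)=\img(f^A)$.

\medskip\noindent
(i) From $g=\rho f\rho$ we get $g(C)\subseteq B$ and $g\rho=g$. Let $m$ be maximal in
a fiber of $f^A$. Then $m\le\rho(m)\le\mu\rho(m)$, and $\mu\rho(m)$ lies in the same
fiber because $g\mu\rho=g$. By maximality the three elements coincide, so $m\in B$.

\medskip\noindent
(ii) Fix $c\in C$ and put $y=g(c)$. The set $S=\{x\in A\mid c\le x,\ g(x)=y\}$
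contains $\mu(c)$. Every nonempty chain $X\subseteq S$ has the upper bound
$\mu(\bigvee X)$ in $S$, since by continuity and \eqref{eq:join}
\begin{equation}\label{eq:chain}
\textstyle
g\big(\mu(\bigvee X)\big)=\mu\big(f\mu(\bigvee X)\big)=\mu\big(\bigvee f\mu(X)\big)
=\mu\big(\bigvee g(X)\big)=\mu(y)=y.
\end{equation}
By Zorn's lemma, $S$ has a maximal element $m$. Anything above $m$ is above $c$, so
$m$ is maximal in the whole fiber of $f^A$ over $y$. Hence $m,y\in G_f\subseteq B$,
and in particular $c\le\rho(c)\le m$. As $g$ is monotone and $g(c)=g(m)=y$, this
forces $g(\rho(c))=y$. Finally, by \eqref{eq:absorb},
\[
\rho f\rho(c)=\rho\mu f\mu\rho(c)=\rho\big(g(\rho(c))\big)=\rho(y)=y=g(c).\qedhere
\]
\end{proof}

The theorem of Giacobazzi and Ranzato follows at once.

\begin{theorem}[{\cite[Theorem~3.3]{gr14}}]\label{thm:kernel}
Let $A\in\Abs(C)$, and let $F$ be any set of functions $f:C\to C$ for which
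$f\circ\mu_A$ is continuous. Then $A$ has a correctness kernel for $F$, namely
\[
\mathscr{K}_F(A)=\Clv\Big(\bigcup_{f\in F}\Big(\img(f^A)\ \cup
\bigcup_{y\in\img(f^A)}\max(\{x\in A\mid f^A(x)=y\})\Big)\Big).
\]
\end{theorem}

\begin{proof}
The right-hand side is $K=\Clv(\bigcup_{f\in F}G_f)$, the smallest domain containing
every $G_f$. Since $K\subseteq A$, Lemma~\ref{lem:key}(ii) gives $F^K=F^A$. By
Lemma~\ref{lem:key}(i), every domain $B$ with $F^B=F^A$ contains $K$. So $K$ is the
smallest such domain.
\end{proof}

\section{The Roles of Continuity and Choice}\label{sec:roles}

\paragraph{Continuity.}
Kernels can fail to exist if continuity is simply dropped
\cite[Example~3.5]{gr14}. The proof shows, however, that it is enough to have
continuity on the complete lattice $A$, where the lub of $X\subseteq A$ is
$\bigvee_{\!A}X=\mu_A(\bigvee X)$.

\begin{corollary}\label{cor:weak}
The conclusion of Theorem~\ref{thm:kernel} holds whenever $f^A:A\to A$ is continuous
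for every $f\in F$.
\end{corollary}

\begin{proof}
Continuity was used only in Lemma~\ref{lem:key}(ii), for the monotonicity of $g$ and
for \eqref{eq:chain}. Now $g=f^A\mu$ is a composition of monotone maps, and
\eqref{eq:chain} is replaced by
$f^A(\bigvee_{\!A}X)=\bigvee_{\!A}f^A(X)=y$.
\end{proof}

If $f\mu_A$ is continuous, then so is $f^A$: the first three equalities in
\eqref{eq:chain} hold for every nonempty chain $X\subseteq A$. The converse fails even
for additive $f$, as the next example shows.

\begin{example}
Let $C=\wp(\mathbb{R})$, let $A$ consist of the closed intervals (empty and unbounded
ones included), and let $f(X)=\{|x|\mid x\in X\}$. The function $f\mu_A$ is not
continuous: it fixes each set $[0,1-1/n]$ but sends their union $[0,1)$ to $[0,1]$. On
the other hand, $f$ maps $A$ into $A$, so $f^A$ is the restriction of $f$. The lub in
$A$ of a chain with union $U$ is the topological closure $\overline{U}$, and
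$f(\overline{U})=\overline{f(U)}$. Thus $f^A$ is continuous and
Corollary~\ref{cor:weak} applies.

The values of $f^A$ are the closed intervals $I\subseteq[0,\infty)$. If $0\notin I$,
the fiber over $I$ is $\{I,-I\}$, and both members are maximal. If $0\in I$, the fiber
has the greatest element $I\cup-I$. Hence $G_f$ consists of the closed intervals that
lie in $[0,\infty)$, lie in $(-\infty,0)$, or are symmetric about $0$. This family is
already closed under intersections, so it is the kernel. \qed
\end{example}

\paragraph{Choice.}
The formula for the kernel requires maximal elements to exist, and for this reason
some form of choice is part of every proof of it.

\begin{remark}\label{rem:choice}
Over ZF, Theorem~\ref{thm:kernel} implies the axiom of choice. Let $U$ be the union of
a family of disjoint nonempty sets, and call $T\subseteq U$ \emph{thin} if it meets
each member of the family in at most one point. Take $A=C=\wp(U)$ and $F=\{f\}$, where
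$f(T)=\varnothing$ for thin $T$ and $f(T)=U$ otherwise. Subsets of thin sets and
unions of chains of thin sets are thin, so $f$ is continuous.

Suppose that no thin set is maximal. Then $U$ is not thin, and the theorem gives the
kernel $K=\{\varnothing,U\}$. But for any $u\in U$ we have
$\mu_Kf\mu_K(\{u\})=U\neq\varnothing=f(\{u\})$, a contradiction. So a maximal thin set
exists, and it meets each member of the family in exactly one point. \qed
\end{remark}

\section{Related and Future Work}\label{sec:related}

Correctness kernels were introduced in \cite{gr10}, and Theorem~\ref{thm:kernel} is
taken from the extended version \cite{gr14}. The proof given there rests on
\cite[Lemma~4.2]{grs00}. In the form in which it is used, that lemma says that, for
continuous $h$, the completeness equation $\mu_Ah\mu_B=\mu_Ah$ holds exactly when $B$
contains the maximal elements of all the sets $\{x\in C\mid h(x)\le y\}$ with
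$y\in A$. The lemma is invoked twice, with $h=f\mu_A$. In addition, the equation
$f^B=f^A$ is shown to be equivalent, for $B\subseteq A$, to a pair of equations, one
of which is a completeness equation. The lub defining the kernel is then restricted to
such $B$. Finally, two double-inclusion arguments relate three kinds of maximal
elements: those of sublevel sets in $C$, those of sublevel sets in $A$, and those of
fibers in $A$.

The present proof works from the start with the fibers that occur in the statement. It
treats comparable and incomparable domains together in Lemma~\ref{lem:key}(i), and has
a single limiting step, equation~\eqref{eq:chain}. Its ingredients have clear
precedents. The consequences $g(C)\subseteq B$ and $g\mu_B=g$ of $f^B=f^A$ are derived
in \cite{gr14}, where maximality is also used to show that an element is fixed by a
closure. The idea of trapping $\mu_B(c)$ between $c$ and a maximal element supplied by
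continuity is the one underlying the completeness characterization of
\cite{grs98,grs00}. Our contribution is to apply this idea directly to a fiber of the
best correct approximation, which makes the reduction and the conversions unnecessary.

Remark~\ref{rem:choice} adapts the familiar derivation of choice from a maximal
principle. In a similar spirit, Dacar \cite{dacar} shows that a description of closure
systems on dcpos by maximal lower bounds implies the axiom of choice. Our remark uses
the explicit formula for the kernel. We have not determined whether mere existence of
the kernel, with continuity defined by chains, can be proved in ZF.

\end{document}
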